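\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\begin{frontmatter}
\title{Closed linear systems of bounded Hankel rank are non-causal differential-algebraic equations: minimal realization and singular filtering in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We determine which closed linear systems can be described by non-causal time-varying differential-algebraic equations. Consider $(Fx)_t=C(t)x+B(t)w$ on a finite interval, with constant $F$, bounded measurable $C,B$, integrable $x$ and absolutely continuous $Fx$. A closed subspace of $\mathbb L_2$ is the set of signals $w$ admitted by such an equation if and only if its Hankel ranks are bounded. The least possible rank of $F$ equals the largest Hankel rank. The proof rests on an innovation theorem, which splits the information produced by the system into an absolutely continuous part in state-space form and jumps at a countable nowhere dense set of times. The same theorem gives exact Riccati and filter equations, in weak form, for minimax estimation of square-integrable solutions when unknown inputs, exact constraints and noise-free measurements occur together. For the singular Kalman--Bucy problem we express the gain through the zero-output trajectories and find all possible sets of jump times. No constant rank or smoothness conditions are imposed.
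\end{abstract}
\end{frontmatter}

\section{Introduction}
Differential-algebraic equations (DAEs) with rectangular matrices model interconnected and constrained systems whose inputs are partly unknown. Zhuk~\cite{Z1} studies the equation $(Fx)_t=C(t)x+f$ with no condition on the pencil, calls it non-causal, and asks for a recursive minimax estimate of $Fx(T)$. His filter is exact under a range condition on the matrices, and is otherwise a Tikhonov approximation. The difficulty is structural. When ranks change, the usual reductions to a state-space model break down, and it is not even clear which systems these equations describe. The relevant earlier work concerns realization and estimation.

{\bf 1.1 Realization.}
By Kronecker's theorem, a time-invariant discrete system has a finite-dimensional model exactly when its Hankel matrix has finite rank, and this rank is the least state dimension. In discrete time the theorem extends to time-varying systems~\cite{GKL,DV}. In continuous time it is false for models given by ordinary differential equations (ODEs). Their impulse responses factor as $\mathsf c(t)\mathsf b(s)$ over the whole interval~\cite{Kalman} (see~\cite{GK} for boundary value systems), and there are $C^\infty$ kernels with all Hankel ranks at most one that do not factor in this way (Section~\ref{s:ex}). For DAEs, the passage to state-space form is known for constant coefficients~\cite{PZ}, locally for analytic coefficients~\cite{IM}, and under smoothness and constant rank conditions~\cite{ELM}.

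{\bf 1.2 Estimation.}
When every equation carries non-degenerate noise, minimax estimation reduces to a dual control problem, which is regularized in~\cite{Z1,Z2} and solved exactly for constant coefficients in~\cite{ZP}. If some equation is free of noise, the problem is singular even for an ODE. Bryson and Johansen~\cite{BJ} differentiate the noise-free outputs until noise appears, which needs smooth coefficients and constant ranks. Schumacher~\cite{Sch} solves the stationary case, and Liptser~\cite{Lip} gives a near-optimal filter. For the dual singular control problem, Clements and Anderson~\cite{CA} characterize the optimal cost by a Riemann--Stieltjes matrix inequality. The recent Riccati equation of Zhang, Yang and Meng~\cite{ZYM} allows random coefficients and indefinite weights. It contains a compensating measure, identified by dynamic programming or by a limit, which in that generality may be singular continuous. In discrete time, rectangular descriptor systems with singular noise are treated in~\cite{NWL}.

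Our main result (Theorem~\ref{t:real}) is that Kronecker's theorem becomes true for time-varying continuous systems once ODEs are replaced by non-causal DAEs with bounded measurable coefficients. A closed subspace of $\mathbb L_2(0,T,\mathbb R^k)$ is the behavior of such a DAE if and only if its Hankel ranks are bounded, and their maximum is the least rank of $F$. Neither causality nor a kernel is assumed. It follows that closures, orthogonal complements and strong limits of DAE behaviors with $\rank F\le r$ are again DAE behaviors with $\rank F\le r$ (Corollary~\ref{c:op}). We know of no earlier characterization of this kind.

The proof is based on an innovation principle (Theorem~\ref{t:inn}). Following Hida~\cite{Hida} and Cram\'er~\cite{Cramer}, we resolve the information carried by the system with respect to time. We show that a bound on the Hankel ranks excludes a singular continuous part and forces a state-space formula for the absolutely continuous part. The principle also yields the exact minimax filter for a DAE with an arbitrary noise matrix (Theorem~\ref{t:filt}), and the innovations, gain and jump times of the singular Kalman--Bucy filter (Theorem~\ref{t:kb}).

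The results have three limitations. The DAE built in Theorem~\ref{t:real} has measurable coefficients and integrable solutions; we do not prove its existence within the square-integrable solutions of~\cite{Z1}. For a general DAE the filter equations are obtained in weak form. Finally, the gains depend on solution spaces of the DAE, and we give no finite algorithm for computing them.

\emph{Notation}: $\cW=\mathbb L_2(0,T,\mathbb R^k)$, and $\mathbb H^1$ consists of the absolutely continuous functions with derivative in $\mathbb L_2$. Functions on subintervals are extended by zero, and $\chi_t$ is multiplication by the indicator $1_{[0,t]}$. A bounded matrix function is identified with its multiplication operator. The prime denotes a transpose or an adjoint, $M^+$ is the pseudoinverse and $R(M)$ is the range. All projectors are orthogonal.

\section{Realization and minimax estimation for DAEs}
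Consider the equation
\begin{equation}\label{eq:dae}
(Fx)_t=C(t)x+B(t)w,\qquad Fx(0)=0,
\end{equation}
on $[0,T]$, where $F\in\mathbb R^{m\times n}$ and $C(t)\in\mathbb R^{m\times n}$, $B(t)\in\mathbb R^{m\times k}$ are bounded and measurable. As in~\cite{PZ}, a solution is a function $x\in\mathbb L_1$ such that $Fx$ is absolutely continuous, $Fx(0)=0$, and the equation holds almost everywhere (a.e.).

\begin{defn}
The \emph{behavior} of \eqref{eq:dae} is the set of all $w\in\cW$ for which a solution exists. Let $\cM\subset\cW$ be a closed subspace with projector $\pi$. Its \emph{Hankel rank} at time $t$ is
\[
\begin{split}
d_\cM(t)&=\dim\bigl(\cM/\{w\in\cM:\chi_tw\in\cM\}\bigr)\\
&=\rank\,(I-\pi)\chi_t\pi ,
\end{split}
\]
and its \emph{order} is $\sup_td_\cM(t)$.
\end{defn}
\begin{rem}
The past of $w_1\in\cM$ can be joined at time $t$ to the future of $w_2\in\cM$ exactly when $w_1$ and $w_2$ have the same class in this quotient. Thus the quotient is the state space in the sense of Willems~\cite{Willems}.
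\end{rem}

\subsection{Innovation Principle}
Realization and estimation both lead to the following object.
\begin{defn}
A \emph{chain of order $r$} consists of closed subspaces $\cY_t,\cO_t$ of $\chi_t\cW$, $0\le t\le T$, such that $\cY_t\perp\cO_t$, $\dim\cO_t\le r$, and for $s\le t$
\begin{equation}\label{eq:chain}
\cY_s\subset\cY_t,\quad\chi_s\cO_t\subset\cO_s,\quad\chi_s(\cY_t\ominus\cY_s)\subset\cO_s .
\end{equation}
The projector onto $\cY_t$ is denoted by $E_t$.
\end{defn}
Think of $\cY_t$ as the functionals of $w$ known at time $t$. Then \eqref{eq:chain} says that later information involves the unknown part of the past only through $\cO_t$.

Call a set $J\subset(0,T]$ \emph{left-discrete} if every $t\in J$ has some $s<t$ with $(s,t)\cap J=\varnothing$. Call it \emph{$r$-sparse} if it is a union of $r$ left-discrete sets. Such sets are countable and nowhere dense.

\begin{lem}\label{l:count}
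Let $d_+\le d$ be functions from $(0,T]$ to $\{0,\dots,r\}$. Suppose that every $t$ has some $s<t$ such that $d_+\ge d(t)$ on $(s,t)$. Then $\{d_+<d\}$ is $r$-sparse.
\end{lem}
\begin{pf}
For $0\le i<r$ the set $\{t:i=d_+(t)<d(t)\}$ is left-discrete, since $d_+>i$ just to the left of each of its points.
\end{pf}

\begin{thm}[Innovation principle]\label{t:inn}
For every chain of order $r$ there are Borel families of projectors $\Pi(t)$ in $\mathbb R^k$ and of linear maps $\kappa(t):\mathbb R^k\to\cO_t$, an at most countable orthonormal system $g_j\in\cY_T$, and times $t_j$ (repetitions allowed) forming an $r$-sparse set, with the following properties.

(a) The formula
\begin{equation}\label{eq:S}
(Sw)(t)=\Pi(t)w(t)+\kappa(t)'w
\end{equation}
defines a bounded operator in $\cW$, with $SS'=\Pi$ and $Sg_j=0$.

(b) The function $g_j$ vanishes after $t_j$, and $\chi_sg_j\in\cO_s$ for $s<t_j$.

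(c) Write $j\prec t$ if $g_j\in\cY_t$. This holds for $t>t_j$ and fails for $t<t_j$, and
\begin{equation}\label{eq:E}
E_t=S'\chi_tS+\sum_{j\prec t}\langle g_j,\cdot\rangle g_j .
\end{equation}
\end{thm}
\begin{pf}
We use two standard facts about a finite measure $\mu$ without atoms. If $\kappa$ is a bounded Borel $\cW$-valued function, then $w\mapsto\langle\kappa(\cdot),w\rangle$ is Hilbert--Schmidt from $\cW$ to $\mathbb L_2(\mu)$. A compact multiplication operator in $\mathbb L_2(\mu)$ is zero.

\emph{Step 1: the jumps.} Let $\cO_t^-$ be the space of measurable functions on $[0,t)$ whose truncation to $[0,s]$ lies in $\cO_s$ for every $s<t$. Put $\cO_t^+=\bigcup_{\tau>t}\chi_t\cO_\tau$ for $t<T$, and $\cO_T^+=\cO_T$. By \eqref{eq:chain} these are linear spaces, with
\[
\cO_t^+\subset\cO_t\subset\cO_t^-,\qquad\chi_s\cO_t^-\subset\cO_s^+\quad(s<t).
\]
Finitely many independent elements of $\cO_t^-$ have independent truncations for all $s$ close to $t$. Hence $\dim\cO_t^-\le r$, and Lemma~\ref{l:count} shows that the three spaces coincide outside an $r$-sparse set $J$.

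Let $\cY_{t+}=\bigcap_{\tau>t}\cY_\tau$, with $\cY_{T+}=\cY_T$, and let $\cY_{t-}$ be the closure of $\bigcup_{s<t}\cY_s$. Note that $\cY_{0+}=0$. An element $g$ of $\cY_{t+}\ominus\cY_{t-}$ vanishes after $t$ and belongs to $\cO_t^-$ by \eqref{eq:chain}. It is orthogonal to $\cO_t^+$, because $\cY_\tau\perp\cO_\tau$. So $g=0$ unless $t\in J$. Take for $\{g_j\}$ the union of orthonormal bases of the spaces $\cY_t\ominus\cY_{t-}$ and $\cY_{t+}\ominus\cY_t$, $t\in J$, and for $t_j$ the corresponding times. This gives (b) and the assertion about $\prec$.

\emph{Step 2: one cyclic subspace.} Let $E(\cdot)$ be the projector-valued measure on $[0,T]$ for which $E([0,t])$ projects onto $\cY_{t+}$. Let $\cY^c$ be the orthogonal complement of the $g_j$ in $\cY_T$, and fix $g\in\cY^c$. The measure $\mu=\|E(\cdot)g\|^2$ has no atoms. The map $U\phi=\int\phi\,dE\,g$ is an isometry from $\mathbb L_2(\mu)$ into $\cW$, and $U1_{[0,s]}=E_sU$.

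Thus $U1_{[0,s]}$ has range in $\chi_s\cW$, while $\chi_sU1_{(s,T]}$ has range in $\cO_s$. Take adjoints and choose a basis of $\cO_s$. We obtain a Borel function $\kappa_s:(s,T]\to\cO_s$ such that, for each $w$,
\begin{equation}\label{eq:cut}
\begin{split}
&1_{[0,s]}U'(I-\chi_s)w=0,\\
&(U'\chi_sw)(t)=\langle\kappa_s(t),w\rangle\quad\text{for $\mu$-a.e. }t>s .
\end{split}
\end{equation}
Testing with a countable dense set of $w$ shows that, for $\mu$-a.e.\ $t$, we have $\chi_s\kappa_\tau(t)=\kappa_s(t)$ for all rational $s<\tau<t$. So the $\kappa_s(t)$ are the truncations of one element $\kappa(t)\in\cO_t^-$. Since $\mu(J)=0$, this element lies in $\cO_t$ for $\mu$-a.e.\ $t$. In particular it is square-integrable. It is Borel in $t$, being the limit of $\kappa_s(t)$ as $s\uparrow t$.

Let $Z$ be a Borel set on which $\kappa$ is bounded, and put
\[
V_1w=1_Z\langle\kappa(\cdot),w\rangle,\qquad V_0=1_ZU'-V_1 .
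\]
The operator $V_1$ is compact. Since $\kappa(t)$ vanishes after $t$, \eqref{eq:cut} gives $V_0\chi_s=1_{[0,s]}V_0$ for rational $s$. By the monotone class theorem, $V_01_\Delta=1_\Delta V_0$ for every Borel set $\Delta$.

If $Z$ has Lebesgue measure zero, then $V_0=1_ZV_0=V_01_Z=0$. In that case $1_Z=1_ZU'U1_Z=V_1V_1'$ is compact in $\mathbb L_2(\mu)$, so $\mu(Z)=0$. Countably many sets on which $\kappa$ is bounded carry $\mu$. Hence \emph{$\mu$ is absolutely continuous}.

Now let $Z$ be arbitrary again, and let $f(t)\in\mathbb R^k$ have as components the images under $V_0$ of the constant coordinate functions. Then $(V_0w)(t)=\langle f(t),w(t)\rangle$ for simple $w$. Passing to a.e.\ convergent subsequences extends this to all $w$. Exhausting $[0,T]$ by sets $Z$, we obtain
\begin{equation}\label{eq:U}
(U'w)(t)=\langle f(t),w(t)\rangle+\langle\kappa(t),w\rangle\quad\mu\text{-a.e.}
\end{equation}

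\emph{Step 3: assembly.} By the spectral theorem, $\cY^c$ is the orthogonal sum of at most countably many cyclic subspaces $R(U_i)$. If $\mu_i=\rho_i\,dt$ and $\Omega_i=\{\rho_i>0\}$, replace the generator by $U_i(\rho_i^{-1/2}1_{\Omega_i})$. We may therefore assume $\mu_i=1_{\Omega_i}dt$. Let $f_i,\kappa_i$ be given by \eqref{eq:U}, and set them to zero off $\Omega_i$.

Let $Z\subset\Omega_i\cap\Omega_l$ be a set on which $f_i,f_l,\kappa_i,\kappa_l$ are bounded. The operator $1_ZU_i'U_l1_Z=\delta_{il}1_Z$ differs from multiplication by $1_Z\langle f_i,f_l\rangle$ by a compact operator. Hence $\langle f_i,f_l\rangle=\delta_{il}$ a.e.\ on $\Omega_i\cap\Omega_l$. In particular, at most $k$ of the vectors $f_i(t)$ are non-zero. Put
\[
\Pi=\sum_if_if_i',\quad\kappa=\sum_i\kappa_if_i',\quad Sw=\sum_if_i\,U_i'w,
\]
with $\Pi=0$ and $\kappa=0$ on the exceptional null set. Then \eqref{eq:S} holds. The map $(\phi_i)\mapsto\sum f_i\phi_i$ is unitary from $\bigoplus\mathbb L_2(\Omega_i)$ onto $\Pi\cW$ and commutes with truncation. So $S$ maps $\cY^c$ unitarily onto $\Pi\cW$, vanishes on the orthogonal complement of $\cY^c$, and satisfies $SE_t=\chi_tS$. This proves (a) and (c).
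\end{pf}

\subsection{Minimal realization}
To turn \eqref{eq:S} into a DAE we need coordinates in $\cO_t$ that persist in time. They are supplied by the theorem of Crawley-Boevey~\cite{CB}: a family of finite-dimensional vector spaces indexed by a totally ordered set, with compatible linear maps along the order, is a direct sum of interval modules. An interval module is one-dimensional with identity maps on an interval, and zero elsewhere.

\begin{thm}[Realization]\label{t:real}
(i) The closure of the behavior of \eqref{eq:dae} has order at most $\rank F$.

(ii) Every closed subspace $\cM\subset\cW$ of finite order $r$ is equal to the behavior of an equation \eqref{eq:dae} with $\rank F=r$ and bounded measurable $C,B$. One can take $n=2r+1$ and $m=2r+k+1$, with $x$ uniquely determined by $w$.
\end{thm}
\begin{pf}
(i) Let $\mathcal B$ be the behavior and $\pi$ the projector onto its closure. The signals $w$ that have a solution with $Fx(t)=0$ form a subspace of codimension at most $\rank F$ in $\mathcal B$. For these signals $\chi_tx$ is a solution for $\chi_tw$, so $(I-\pi)\chi_tw=0$. Hence $(I-\pi)\chi_t$ maps $\mathcal B$, and therefore its closure, into a space of dimension at most $\rank F$.

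(ii) \emph{Step 1: the chain.} Put
\[
\begin{gathered}
\cM_t=\cM\cap\chi_t\cW,\qquad\cY_t=\cM^\perp\cap\chi_t\cW,\\
\cO_t=\chi_t\cW\ominus(\cM_t\oplus\cY_t).
\end{gathered}
\]
The space $\chi_t\cW\ominus\cY_t$ is the closure of $\chi_t\cM$. The closed space $\cM_t$ has codimension $d_\cM(t)$ in $\chi_t\cM$. So $\chi_t\cM$ is closed and $\dim\cO_t=d_\cM(t)\le r$. For $s\le t$, both $\cO_t$ and $\cY_t\ominus\cY_s$ are orthogonal to $\cM_s\oplus\cY_s$, which gives \eqref{eq:chain}. Since $\cY_T=\cM^\perp$, Theorem~\ref{t:inn} shows that
\begin{equation}\label{eq:M}
w\in\cM\iff Sw=0\text{ and }\langle g_j,w\rangle=0\text{ for all }j .
\end{equation}

\emph{Step 2: coordinates.} Apply~\cite{CB} to the spaces $\cO_t$ and the maps $\chi_s:\cO_t\to\cO_s$. We obtain intervals with ends $a_\alpha,b_\alpha$ and functions $o_\alpha$ vanishing on $[0,a_\alpha]$, such that the $\chi_to_\alpha$ whose intervals contain $t$ form a basis of $\cO_t$. As $\chi_{a_\alpha}o_\alpha=0$, no interval contains its left end, so $a_\alpha<b_\alpha$.

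Put $I_\alpha=(a_\alpha,b_\alpha)$. No point lies in more than $r$ of these intervals, so they can be numbered by $\alpha=1,2,\dots$ They can also be given colours $i(\alpha)\in\{1,\dots,r\}$ so that intervals of equal colour are disjoint. For a finite subfamily, colour greedily in the order of the left ends. The whole family is then coloured by compactness~\cite{BE}.

For $w\in\cW$ put $\xi_\alpha(t)=\langle\chi_to_\alpha,w\rangle$ on $I_\alpha$, and $\xi_\alpha=0$ elsewhere. Expand $\kappa(t)$ and $\chi_tg_j$ in the basis of $\cO_t$ by solving the Gram equations. This gives Borel coefficients, independent of $w$, such that for a.e.\ $t$
\begin{equation}\label{eq:beta}
\begin{split}
\kappa(t)'w&=\sum_\alpha\beta_\alpha(t)\xi_\alpha(t),\\
\langle\chi_tg_j,w\rangle&=\sum_\alpha\beta_{j\alpha}(t)\xi_\alpha(t)\qquad(t<t_j).
\end{split}
\end{equation}

\emph{Step 3: weights.} One state variable will serve all intervals of one colour. For this we need $\rho_\alpha\in C^1[0,T]$, positive on $I_\alpha$ and zero elsewhere, such that $\rho_\alpha\xi_\alpha$ is absolutely continuous on $[0,T]$ and
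\begin{equation}\label{eq:rho}
\|(\rho_\alpha\xi_\alpha)_t\|_{\mathbb L_1}\le2^{-\alpha}\|w\|\quad\text{for all }w\in\cW .
\end{equation}
If $\psi\in C^1$ has compact support in $I_\alpha$, then $w\mapsto(\psi\xi_\alpha)_t$ is bounded from $\cW$ to $\mathbb L_1$. So we may take for $\rho_\alpha$ a series of non-negative such $\psi$, whose positivity sets cover $I_\alpha$, with sufficiently small positive coefficients.

The conditions $\xi_\alpha(a_\alpha+)=0$ and $\langle g_j,w\rangle=0$ will be enforced through the integrability of one algebraic variable. Choose pairwise disjoint Borel sets $Z_\alpha,\tilde Z_j$, each meeting every subinterval of $[0,T]$ in positive measure. (Unions of disjoint Cantor sets of positive measure will do.) Choose non-negative Borel functions $h_\alpha$, vanishing off $Z_\alpha\cap I_\alpha$, and $\tilde h_j$, vanishing off $\tilde Z_j\cap(0,t_j)$, such that
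\begin{equation}\label{eq:h}
\begin{split}
&\int h_\alpha\,dt=\infty,\qquad\int h_\alpha\|\chi_to_\alpha\|\,dt\le2^{-\alpha},\\
&\int\tilde h_j\,dt=\infty,\qquad\int\tilde h_j\|(I-\chi_t)g_j\|\,dt\le2^{-j}.
\end{split}
\end{equation}
To construct $h_\alpha$, take disjoint intervals $\Delta_l\subset I_\alpha$, $l\ge1$, so close to $a_\alpha$ that $\|\chi_to_\alpha\|\le2^{-\alpha-l}$ on $\Delta_l$. Let $h_\alpha$ be constant on $Z_\alpha\cap\Delta_l$, with integral one there. The construction of $\tilde h_j$ to the left of $t_j$ is the same.

\emph{Step 4: the equation.} The unknown is $x=(p,u,v)\in\mathbb R^r\times\mathbb R^r\times\mathbb R$. Abbreviate $\eta_\alpha=p_{i(\alpha)}/\rho_\alpha$ on $I_\alpha$, and $\eta_\alpha=0$ elsewhere. Consider
\begin{equation}\label{eq:real}
\begin{split}
&\dot p=u,\qquad p(0)=0,\\
&u_{i(\alpha)}=\dot\rho_\alpha\eta_\alpha+\rho_\alpha\langle o_\alpha(t),w(t)\rangle\quad\text{on }I_\alpha,\\
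&p_i=0\quad\text{outside the intervals of colour }i,\\
&0=\Pi w+\sum_\alpha\beta_\alpha\eta_\alpha,\\
&v=\sum_\alpha h_\alpha\eta_\alpha+\sum_{j,\alpha}\tilde h_j\beta_{j\alpha}\eta_\alpha .
\end{split}
\end{equation}
At each time the sums are finite, and the last four lines are $r+k+1$ linear algebraic equations in $(x,w)$ with Borel coefficients. Divide each of them by one plus the norm of its row of coefficients. Then \eqref{eq:real} has the form \eqref{eq:dae}, with bounded $C,B$ and $F=\bigl(\begin{smallmatrix}I_r&0\\0&0\end{smallmatrix}\bigr)$.

Suppose that $x$ solves \eqref{eq:real} for some $w\in\cW$. The first two lines give $\dot\eta_\alpha=\dot\xi_\alpha$ on $I_\alpha$, so $\eta_\alpha=\xi_\alpha+c_\alpha$ there, with a constant $c_\alpha$. On $Z_\alpha$ we have $v=h_\alpha\xi_\alpha+c_\alpha h_\alpha$. Both $v$ and $h_\alpha\xi_\alpha$ are integrable, while $h_\alpha$ is not, so $c_\alpha=0$. This determines $x$. By \eqref{eq:beta} the fourth line now reads $Sw=0$. On $\tilde Z_j$ the last line reads
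\begin{equation}\label{eq:v}
v=\tilde h_j\langle g_j,w\rangle-\tilde h_j\langle(I-\chi_t)g_j,w\rangle ,
\end{equation}
and \eqref{eq:h} forces $\langle g_j,w\rangle=0$. By \eqref{eq:M}, $w\in\cM$.

Conversely, let $w\in\cM$ and put $p_i=\sum_{i(\alpha)=i}\rho_\alpha\xi_\alpha$. By \eqref{eq:rho}, $p$ is absolutely continuous, and $p(0)=0$. Put $u=\dot p$ and define $v$ by the last line of \eqref{eq:real}. By \eqref{eq:M}, \eqref{eq:h} and \eqref{eq:v}, $\|v\|_{\mathbb L_1}\le2\|w\|$. The other lines hold because $\eta_\alpha=\xi_\alpha$ and $Sw=0$. So $w$ belongs to the behavior.
\end{pf}

Say that a DAE \emph{realizes} an operator if its behavior is the graph of that operator.
\begin{cor}\label{c:op}
(a) A bounded operator $\mathsf T$ from $\mathbb L_2(0,T,\mathbb R^{k_1})$ to $\mathbb L_2(0,T,\mathbb R^{k_2})$ is realized by some equation \eqref{eq:dae} if and only if
\[
\sup_t\bigl[\rank\,(I-\chi_t)\mathsf T\chi_t+\rank\,\chi_t\mathsf T(I-\chi_t)\bigr]<\infty .
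\]
This supremum is the least possible rank of $F$.

(b) The bounded operators realizable with $\rank F\le r$ form a closed set in the weak operator topology.

(c) The closure and the orthogonal complement of a behavior with $\rank F\le r$ are behaviors with $\rank F\le r$. So is the range of any strong limit of projectors onto such closures.
\end{cor}
\begin{pf}
For $w=(u,\mathsf Tu)$, the truncation $\chi_tw$ lies in the graph exactly when $(\mathsf T\chi_t-\chi_t\mathsf T)u=0$. The rank of this commutator is the sum in (a), so (a) follows from Theorem~\ref{t:real}. A lower bound on a rank is witnessed by a non-zero finite minor, so rank is lower semicontinuous under weak operator convergence. This gives (b). Applied to $(I-\pi)\chi_t\pi$, it gives the last claim of (c). Finally, $\pi\chi_t(I-\pi)$ is the adjoint of $(I-\pi)\chi_t\pi$, so $\cM^\perp$ and $\cM$ have the same order.
\end{pf}
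In particular, suppose that the input-output maps of ODE filters of dimension $r$ converge weakly to a bounded operator as a regularization parameter tends to zero. However large the gains become, the limit is realized by a DAE with $\rank F\le r$.

\subsection{Exact filter equations for degenerate noise}
Following~\cite{NWL}, we stack the dynamics and the measurements into one equation with known right-hand side $y$:
\begin{equation}\label{eq:data}
(Fx)_t=C(t)x+B(t)w+y,\qquad Fx(0)=0 .
\end{equation}
Here $C,B$ are bounded and measurable, $r=\rank F$, and $\|w\|\le1$. As in~\cite{Z1}, we now require $x,y\in\mathbb L_2$. Zero rows of $F$ describe measurements and constraints, and zero columns allow unknown inputs. The matrix $B$ is arbitrary, so any of the equations may be exact. For $\ell\in R(F')$ the number $\langle\ell,x(t)\rangle$ depends only on $Fx(t)$, and so is defined for every $t$.

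\begin{defn}
For $\ell\in R(F')$ and $z\in\mathbb L_2(0,t,\mathbb R^m)$ let
\[
\sigma(t,\ell,z)=\sup\Bigl(\langle\ell,x(t)\rangle-\int_0^t\langle z,y\rangle ds\Bigr)^2 ,
\]
over all triples $(x,w,y)$ satisfying \eqref{eq:data} on $[0,t]$ with $\|w\|\le1$. The \emph{$\ell$-error} is $\hat\sigma(t,\ell)=\inf_z\sigma(t,\ell,z)$. The \emph{minimax observable subspace} is $\cL(t)=\{\ell:\hat\sigma(t,\ell)<\infty\}$. For $\ell\in\cL(t)$, the \emph{$\ell$-estimation} is the limit of $\int_0^t\langle z_i,y\rangle ds$ along a minimizing sequence $z_i$.
\end{defn}
A limit is needed because the best estimate may differentiate the data. Let $\cA_t$ be the space of all $z\in\mathbb L_2(0,t,\mathbb R^m)$ with $F'z\in\mathbb H^1$ and
\begin{equation}\label{eq:adj}
(F'z)_t=-C'z .
\end{equation}
Let $\cY_t$ be the closure of $\{B'z:z\in\cA_t,\ F'z(t)=0\}$, and let $E_t$ be its projector. The next proposition adapts the duality principle of~\cite{Z1}. For a stacked matrix $B=\operatorname{diag}(Q^{-1/2},R^{-1/2})$, it gives the dual problem of that paper.

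\begin{prop}[Duality]\label{p:dual}
We have $\cL(t)=\{F'z(t):z\in\cA_t\}$. Define $e_t:\mathbb R^n\to\cW$ by
\[
e_tF'z(t)=(I-E_t)B'z\ \ (z\in\cA_t),\qquad e_t=0\text{ on }\cL(t)^\perp,
\]
and put $P(t)=e_t'e_t$. For $\ell\in\cL(t)$, the $\ell$-error is $\langle P(t)\ell,\ell\rangle$. The $\ell$-estimation exists, is independent of the minimizing sequence, and equals $\langle\ell,\hat x(t)\rangle$, where $\hat x(t)\in\cL(t)$ satisfies
\begin{equation}\label{eq:err}
\langle\ell,x(t)-\hat x(t)\rangle=\langle e_t\ell,w\rangle\qquad(\ell\in\cL(t)).
\end{equation}
\end{prop}
\begin{pf}
For $z\in\cA_t$, differentiating $\langle F'z,F^+Fx\rangle$ gives
\begin{equation}\label{eq:green}
\langle F'z(t),x(t)\rangle=\int_0^t\langle z,y\rangle ds+\langle B'z,w\rangle .
\end{equation}
Every $w$ occurs in some triple, for instance with $x=0$. So $\sigma(t,F'z(t),z)=\|B'z\|^2$.

Conversely, let $\sigma(t,\ell,z)<\infty$. The triples with $w=0$ form a linear space, so the error vanishes on them:
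\[
\langle\ell,x(t)\rangle=\int_0^t\langle z,(Fx)_t-Cx\rangle ds .
\]
Taking $x$ with values in $\ker F$ shows that $C'z\in R(F')$ a.e. Taking $x$ to be the primitive of an arbitrary $R(F')$-valued $\mathbb L_2$ function then gives $F'z(s)=\ell+\int_s^tC'z$. Thus $z\in\cA_t$ and $F'z(t)=\ell$.

For fixed $\ell$, the admissible functions $B'z$ are dense in the affine space $e_t\ell+\cY_t$. So the infimum is $\|e_t\ell\|^2$, and $z_i$ is minimizing exactly when $B'z_i\to e_t\ell$. Passing to the limit in \eqref{eq:green} proves \eqref{eq:err}.
\end{pf}

\begin{thm}[Exact minimax filter]\label{t:filt}
There are a Borel family of projectors $\Pi(t)$, Borel matrices $\Gamma(t)$ with $R(\Gamma(t)')\subset\cL(t)$, times $t_j$ forming an $r$-sparse set, and vectors $\ell_j(s)\in\cL(s)$, $s<t_j$, all depending only on $F,C,B$, with the following properties. Put
\begin{equation}\label{eq:gain}
\begin{split}
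&K=B\Pi+FP\Gamma',\qquad\nu=\Pi w+\Gamma(x-\hat x),\\
&\nu_j=\lim_{s\uparrow t_j}\langle\ell_j(s),x(s)-\hat x(s)\rangle,\\
&\gamma_j(z)=\lim_{s\uparrow t_j}\langle P(s)\ell_j(s),F'z(s)\rangle .
\end{split}
\end{equation}
Let $\prec$ be the relation of Theorem~\ref{t:inn} for the spaces $\cY_t$.

(a) For every $z\in\cA_t$, with $\ell=F'z(t)$, we have $K'z\in\mathbb L_2(0,t)$ and
\begin{align}
\langle P(t)\ell,\ell\rangle&=\int_0^t\bigl(|B'z|^2-|K'z|^2\bigr)ds-\sum_{j\prec t}\gamma_j(z)^2,\label{eq:ric}\\
\langle\ell,\hat x(t)\rangle&=\int_0^t\langle z,y+K\nu\rangle ds+\sum_{j\prec t}\gamma_j(z)\nu_j .\label{eq:flt}
\end{align}

(b) The filter is recursive. For $s<t$, subtract \eqref{eq:flt} at time $s$ from \eqref{eq:flt} at time $t$, for each $z\in\cA_t$. Given $\hat x(s)$ and $y|_{[s,t]}$, these equations uniquely determine $\hat x(t)\in\cL(t)$, the function $\nu\in\Pi\,\mathbb L_2(s,t)$, and the square-summable family of those $\nu_j$ with $j\prec t$ and $j\not\prec s$.

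(c) For $\ell\in\cL(t)$,
\[
\langle\ell,x(t)-\hat x(t)\rangle^2\le\langle P(t)\ell,\ell\rangle\Bigl(1-\int_0^t|\nu|^2ds-\sum_{j\prec t}\nu_j^2\Bigr).
\]
\end{thm}
\begin{pf}
Put $\cO_t=R(e_t)$, so that $\cY_t\oplus\cO_t$ is the closure of $B'\cA_t$. A solution of \eqref{eq:adj} with $F'z(s)=0$ can be continued beyond $s$ by zero, so $\cY_t$ increases with $t$. Solutions can be restricted, so $\chi_s$ maps $\cY_t\oplus\cO_t$ into $\cY_s\oplus\cO_s$. It also preserves orthogonality to $\cY_s$. Hence we have a chain of order $r$, and Theorem~\ref{t:inn} provides $\Pi,\kappa,S,g_j,t_j$.

Next we check measurability. Let $\cL_+(t)\subset\cL(t)$ consist of the values $F'z(t)$ of solutions that extend beyond $t$, with $\cL_+(T)=\cL(T)$. If $F'z_1(t),\dots,F'z_d(t)$ are independent, they remain so just to the left of $t$. By Lemma~\ref{l:count}, $\cL_+=\cL$ off a countable set. Choose a countable dense subset of $\cA_\tau$ for each rational $\tau$. Off a countable set of times, the values $F'z(t)$ of the chosen solutions span $\cL(t)$. Moreover, $e_tF'z(t)=(\chi_t-E_t)B'z$ has one-sided limits everywhere. So $e_t$, $P(t)$ and the projector onto $\cL(t)$ are Borel in $t$.

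Put $\Gamma(t)=\kappa(t)'e_tP(t)^+$. Since $e_tP^+e_t'$ is the projector onto $\cO_t$, we have $\Gamma e_t'=\kappa'$. Choose $\ell_j(s)\in\cL(s)$ with $e_s\ell_j(s)=\chi_sg_j$. By \eqref{eq:S} and \eqref{eq:err},
\[
\nu=Sw,\qquad\nu_j=\langle g_j,w\rangle .
\]
For $z\in\cA_t$ and $s\le t$ we have $e_s'B'z=e_s'(\chi_s-E_s)B'z=P(s)F'z(s)$. Therefore
\[
SB'z=K'z\ \text{ on }[0,t],\qquad\gamma_j(z)=\langle g_j,B'z\rangle\quad(j\prec t).
\]
By Proposition~\ref{p:dual} and \eqref{eq:green},
\[
\begin{split}
\langle P(t)\ell,\ell\rangle&=\|B'z\|^2-\|E_tB'z\|^2,\\
\langle\ell,\hat x(t)\rangle&=\int_0^t\langle z,y\rangle ds+\langle E_tB'z,w\rangle .
\end{split}
\]
Substituting \eqref{eq:E} proves (a).

For (b), let $(\xi,\phi,(\phi_j))$ be the difference of two solutions, and put $h=S'\phi+\sum\phi_jg_j\in\cY_t$. The equations say that $\langle F'z(t),\xi\rangle=\langle B'z,h\rangle$ for all $z\in\cA_t$. Taking $F'z(t)=0$ gives $h\perp\cY_t$, so $h=0$. Hence $\phi=0$, all $\phi_j=0$, and then $\xi=0$.

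Finally, (c) is the Cauchy inequality for $\langle e_t\ell,(I-E_t)w\rangle$, combined with \eqref{eq:E}.
\end{pf}
\begin{rem}
Equation \eqref{eq:flt} is the weak form of $(F\hat x)_t=C\hat x+y+K\nu$ with impulses at the times $t_j$. So the filter is the model itself, with $B$ replaced by the gain $K$. Unlike the model, it determines both its state and its noise from the data.
\end{rem}

We now find $\Pi$ and $\Gamma$ for the singular Kalman--Bucy problem
\begin{equation}\label{eq:sde}
dX=AX\,dt+G\,dW,\qquad dY=HX\,dt+D\,dW,
\end{equation}
with $X(t)\in\mathbb R^n$, $X(0)=0$ and $Y(0)=0$. Here $W$ is a standard Wiener process in $\mathbb R^k$, and $A,G,H,D$ are arbitrary bounded measurable matrices. Let $\hat X(t)$ be the conditional mean of $X(t)$ given $Y|_{[0,t]}$, and let $P(t)$ be the error covariance.

A \emph{zero-output trajectory} is a pair $(p,v)\in\mathbb H^1\times\mathbb L_2$ on a compact interval, with $\dot p=Ap+Gv$ and $Hp+Dv=0$. For $t<T$, let $\cV_+(t)$ be the space of values $p(t)$ of such trajectories on intervals $[t,t+\delta]$, $\delta>0$. Let $N(t)$ be the projector onto $\cV_+(t)^\perp$.

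\begin{thm}[Singular Kalman--Bucy filter]\label{t:kb}
The function $N$ has an approximate derivative $\dot N$ a.e. Put
\begin{equation}\label{eq:bar}
\begin{split}
&\bar H=\begin{pmatrix}H\\ \dot N+NA\end{pmatrix},\qquad\bar D=\begin{pmatrix}D\\ NG\end{pmatrix},\\
&\Pi=\bar D^+\bar D,\qquad\Gamma=\bar D^+\bar H,\\
&K_0=G\Pi+P\Gamma',\qquad L=PN(NPN)^+N .
\end{split}
\end{equation}

(a) There are a Gaussian process $\nu$ with independent increments and covariance $\int_0^t\Pi\,ds$, and standard normal variables $\nu_j$ attached to times $t_j$, all mutually independent. Up to null sets, $Y|_{[0,t]}$ generates the same $\sigma$-field as $\nu|_{[0,t]}$ together with the $\nu_j$, $t_j<t$. On every Borel set where $\Gamma$ is bounded,
\[
d\nu=\Pi\,dW+\Gamma(X-\hat X)dt .
\]

(b) We have $K_0\in\mathbb L_2$ and
\begin{align}
\hat X(t)&=\int_0^t\bigl(A\hat X\,ds+K_0\,d\nu\bigr)+\sum_{s<t}\bigl(L(X-\hat X)\bigr)(s),\label{eq:kbx}\\
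P(t)&=\int_0^t\bigl(AP+PA'+GG'-K_0K_0'\bigr)ds-\sum_{s<t}(LP)(s).\label{eq:kbp}
\end{align}
Only the times $t_j$ contribute to the sums. For every $\delta>0$, the vector $N(s)X(s)$ is determined by $Y|_{[0,s+\delta]}$. The covariance $P$ is the largest non-negative solution of \eqref{eq:kbp} with $NP=0$ a.e.

(c) A set $J\subset(0,T)$ is the set of discontinuities of $P$ for some system \eqref{eq:sde} of dimension $n$ if and only if it is $n$-sparse. Every such set occurs with $C^\infty$ coefficients.
\end{thm}
\begin{pf}
Apply Theorem~\ref{t:filt} with $F=\binom I0$, $C=\binom AH$ and $B=\binom GD$. Writing $z=(q,-u)$, equation \eqref{eq:adj} becomes $\dot q=-A'q+H'u$, and $B'z=G'q-D'u$. So $\cL(t)=\mathbb R^n$.

Let $x_w$ solve $\dot x=Ax+Gw$, $x(0)=0$. By \eqref{eq:green}, $w\perp\cY_t$ exactly when $(x_w,w)$ is a zero-output trajectory on $[0,t]$. In that case $e_s'w=x_w(s)$ for $s\le t$. The Wiener integral $\mathcal I(g)=\int\langle g,dW\rangle$ maps $\cY_t$ onto the Gaussian space spanned by $Y|_{[0,t]}$. Hence
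\[
\langle\ell,X(t)-\hat X(t)\rangle=\mathcal I(e_t\ell),
\]
and the two meanings of $P$ agree. In Steps 1--3, $\Pi$ and $\Gamma$ denote the matrices of Theorem~\ref{t:filt}, while $\bar\Pi$ and $\bar\Gamma$ denote those of \eqref{eq:bar}.

\emph{Step 1: frames.} Let $\cV(t)\subset\cV_+(t)$ consist of the values of trajectories defined on both sides of $t$. Its dimension is lower semicontinuous. By Lemma~\ref{l:count} with time reversed, $\cV=\cV_+$ off a countable set. Choose countable dense sets of trajectories on rational intervals. They show that $[0,T]$ is, up to a countable set, a countable union of Borel sets $Z$ of the following kind. The set $Z$ lies in a compact interval $\Delta$ carrying matrices $(\Phi,\Psi)$ whose columns are zero-output trajectories. The matrix $\Phi$ has full column rank on $\Delta$, and $R(\Phi)=\cV_+$ on $Z$.

On $Z$, the function $N$ agrees with $N_Z=I-\Phi\Phi^+\in\mathbb H^1(\Delta)$. So $\dot N$ exists and equals $\dot N_Z$ a.e.\ on $Z$. For any zero-output trajectory, $N_Zp$ vanishes a.e.\ on $Z$, and hence so does its derivative. Therefore
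\begin{equation}\label{eq:hid}
\bar Hp+\bar Dv=0,\qquad\bar\Gamma p+\bar\Pi v=0\quad\text{a.e.}
\end{equation}

\emph{Step 2: $\bar\Pi\le\Pi$.} Put $(\bar Sw)(t)=\bar\Pi w(t)+\bar\Gamma e_t'w$. Let $V=1_Z\bar S$, where $Z$ is a Borel set on which $\Gamma$ and $\bar\Gamma$ are bounded. If $w\perp\cY_t$, then $Vw=0$ on $[0,t]$ by \eqref{eq:hid}. If $w\in\cY_t$, then both $w(s)$ and $e_s'w$ vanish for $s>t$, and so does $Vw$. Thus $VE_t=\chi_tV$ for all $t$.

It follows that $V=VE_T$. It also follows that $Vg_j$ is supported in every neighbourhood of $t_j$, so $Vg_j=0$. Hence $V=VS'S$. The operator $VS'$ commutes with every $\chi_t$, so it is multiplication by a bounded matrix function $M$, and $M=1_ZM\Pi$. Comparing the two sides of $1_Z\bar S=MS$ modulo compact operators gives $M=1_Z\bar\Pi$. Therefore $\bar\Pi=\bar\Pi\Pi$ and $\bar S=\bar\Pi S$.

\emph{Step 3: $\bar\Pi=\Pi$.} Suppose not. Then there is a measurable unit vector $b(t)$ with $\Pi b=b$ and $\bar Db=0$ on a set $Z$ of positive measure. We may take $Z$ as in Step 1, with $\Gamma$ bounded on it. We have $Db=0$ and $Gb=\Phi\theta$ with $\theta$ bounded. For a scalar $\phi\in\mathbb L_2(Z)$ put
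\[
\xi(t)=\int_0^t\theta\phi\,ds,\qquad p=\Phi\xi,\qquad v=\Psi\xi+b\phi
\]
on $\Delta$, and extend by zero to the left. This is a zero-output trajectory starting from the origin, so $Sv=0$ on $\Delta$. Thus $b\phi=-(\Pi\Psi+\Gamma\Phi)\xi$ on $Z$. The left side is an isometry of $\phi$ and the right side is compact, which is a contradiction. Hence $\bar S=S$, and $\bar\Gamma$ may be used in place of $\Gamma$.

\emph{Step 4: the jumps.} An output that vanishes on $[0,s]$ for all $s<t$ vanishes on $[0,t]$, so $\cY_{t-}=\cY_t$. Put $\mathcal N_t=\chi_t\cW\ominus\cY_t$. An element $w\in\mathcal N_t$ is the truncation of an element of some $\mathcal N_\tau$, $\tau>t$, exactly when $N(t)e_t'w=0$. The space $\cY_{t+}\ominus\cY_t$ is the orthogonal complement in $\mathcal N_t$ of these truncations. Hence
\[
\cY_{t+}\ominus\cY_t=R(e_tN(t)),
\]
and its projector is $e_tN(NPN)^+Ne_t'$. In particular, $NP=0$ except at the times $t_j$, and $N(t)X(t)$ is known immediately after time $t$.

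\emph{Step 5: the equations.} Define $\nu$ by $\int\langle\phi,d\nu\rangle=\mathcal I(S'\phi)$, and put $\nu_j=\mathcal I(g_j)$. Then (a) follows from Theorem~\ref{t:inn}.

Let $\Theta$ be the transition matrix of $A$, and take $u=0$, $q(s)=\Theta(t,s)'\ell$. Then $K'z=K_0'q$, so $K_0\in\mathbb L_2$. By \eqref{eq:E} and Step 4,
\[
E_tB'z=S'\chi_tK_0'q+\sum_{s<t}e_sL(s)'q(s).
\]
Applying $\mathcal I$ gives \eqref{eq:kbx}, and taking squared norms gives \eqref{eq:kbp}, both in variation-of-constants form.

Let $\tilde P\ge0$ be another solution of \eqref{eq:kbp}, with gain $\tilde K_0$ and with $N\tilde P=0$ a.e. By \eqref{eq:hid} applied to $(\Phi,\Psi)$, we have $H=D\Gamma$ on $\cV_+$ a.e. Also $D\Pi=D$. So $H\tilde P=D(\tilde K_0-G)'$. Along any $z=(q,-u)\in\cA_t$, the absolutely continuous part of $\langle\tilde Pq,q\rangle$ therefore has derivative
\[
|B'z|^2-|\tilde K_0'q-D'u|^2 .
\]
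Its jumps are non-positive. Hence $\langle\tilde P(t)q(t),q(t)\rangle\le\|B'z\|^2$, and Proposition~\ref{p:dual} gives $\tilde P\le P$.

\emph{Step 6: the jump sets.} The discontinuities of $P$ are the $t_j$, which form an $n$-sparse set. For the converse it suffices, by taking direct sums, to treat $n=1$ and a left-discrete $J=\{t_j\}$. Choose $s_j\in[0,t_j)$ with $(s_j,t_j)\cap J=\varnothing$. These intervals are disjoint. Call their open right halves the gaps, and let $\Omega$ be the interior of the complement of the gaps. Each gap is preceded by an interval of $\Omega$, so every open interval not contained in a gap meets $\Omega$. Take $c\in C^\infty$ with $\{c\ne0\}=\Omega$, and consider
\begin{equation}\label{eq:ou}
dX=-X\,dt+\sqrt2\,dW,\qquad dY=c(t)X\,dt .
\end{equation}
The continuous Markov process $X$ is observed exactly on $\Omega$. Therefore
\begin{equation}\label{eq:Pex}
P(t)=1-e^{-2(t-\tau(t))},
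\end{equation}
where $\tau(t)$ is the supremum of $\{0\}\cup(\Omega\cap[0,t))$. This function is discontinuous exactly at the right ends of the gaps.
\end{pf}
\begin{rem}
On the sets $Z$ of Step 1, wherever $\Gamma$ is bounded,
\[
d\nu=\bar D^+\binom{dY}{d(N_ZX)}-\Gamma\hat X\,dt .
\]
This is the Bryson--Johansen rule~\cite{BJ} of differentiating what is known exactly. Their repeated differentiation of the outputs is replaced here by the single projector $N$.
\end{rem}

\subsection{Examples: systems with changing structure}\label{s:ex}
\emph{A system of order one with no ODE model.} Let $\phi_1,\phi_2,\dots$ be non-zero smooth functions supported in successive disjoint subintervals of $(0,T)$. Take them so small that $h(t,s)=\sum_j\phi_j(t)\phi_j(s)$ is $C^\infty$. The operator $u\mapsto\int_0^th(t,s)u(s)ds$ has Hankel ranks at most one. By Corollary~\ref{c:op}, it is realized by a DAE with one differential equation.

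An ODE model of dimension $n$ would give $h(t,s)=\mathsf c(t)\mathsf b(s)$ for a.e.\ $s<t$, with a row $\mathsf c$ and a column $\mathsf b$ of length $n$. Choose generic points $s_j<t_j$ in $\{\phi_j\ne0\}$, for $j\le n+1$. The matrix $(\mathsf c(t_i)\mathsf b(s_j))$ is then triangular with non-zero diagonal. It has rank $n+1$, which is impossible.

\emph{An exact constraint.} Consider the example of~\cite{Z1} with the noise removed from its algebraic equation. Thus $\dot x_1=-x_1+x_2+w_1$, the variable $x_2$ is free, and the signals $x_2+w_2$ and $c(t)x_1$ are known, with $c$ continuous. The dual problem is to minimize $2\int q^2ds$ subject to $\dot q=q+cu$. This is also the dual problem of \eqref{eq:ou}, so the minimax error is \eqref{eq:Pex} with $\Omega=\{c\ne0\}$.

For \eqref{eq:ou}, $\Pi=N$ is a.e.\ the indicator of the closure of $\Omega$. The boundary of $\Omega$ can have positive measure even when $c\in C^\infty$. At almost every point of that boundary, $c$ and all its derivatives vanish, and yet $\Pi=1$. So the gain cannot be read from the derivatives of the coefficients at a point.

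\emph{Hitsuda's process.} Let $W_1(t)+b(t)W_2(t)$ be observed for a.e.\ $t$. Hitsuda~\cite{Hitsuda} studied the multiplicity of such processes under conditions on $b$. Here let $b$ be any bounded measurable function, and take $A=0$, $G=I$, $H=(1,b)$, $D=0$. A zero-output trajectory satisfies $p_1=-bp_2$. Hence $\dim\cV(t)=1$ on the open set where $b$ agrees locally a.e.\ with an $\mathbb H^1$ function, and $\cV(t)=0$ elsewhere. By Theorem~\ref{t:kb}, the continuous innovation has dimension one on that open set and dimension two a.e.\ off it.

\emph{Maximality is needed.} Let $X=W$ and $dY=X\,dt-t\,dW$, a form of L\'evy's non-canonical representation~\cite{Levy}. For $t>0$ we have $N=0$, $\Pi=1$ and $\Gamma=-1/t$, so \eqref{eq:kbp} reads
\[
\dot P=1-(1-P/t)^2,\qquad P(0)=0 .
\]
Every function $t^2/(t+a)$ with $a\ge0$ solves this equation. The error covariance is the largest solution, $P(t)=t$.

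\end{document}
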